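\documentclass[a4paper,11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\DeclareMathOperator{\Det}{Det}
\DeclareMathOperator{\Span}{Span}
\DeclareMathOperator{\dist}{dist}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Sets}{\mathcal{U}}
\newcommand{\Ns}{\mathbb{N}^{*}}
\newcommand{\dw}{\mathrm{d}\omega}
\newcommand{\Ltwo}{\mathbb{L}_{2}(\mathrm{d}\omega)}
\newcommand{\EVS}{\mathbb{E}_{\mathrm{VS}}\,}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\title{Continuous volume sampling, one node at a time:\\
a short proof of the kernel interpolation bound}
\author{Claude}
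\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Continuous volume sampling draws interpolation nodes in an RKHS with density proportional to the determinant of their kernel matrix. \citet{BeBaCh20} expressed the resulting mean squared error through the eigenvalues of the kernel, and deduced a near-optimal bound. We give an elementary proof of their theorem that takes about a page. It rests on one observation: inside a Gram determinant, integrating over a node is the same as summing over the eigenfunctions, weighted by their eigenvalues. Doing this once per node gives the error formula, and a one-line count gives the bound, in a slightly stronger form. The only determinant identity needed is that volume equals base times height, and all sums and integrals have nonnegative terms.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\F$ be a reproducing kernel Hilbert space (RKHS) of real functions on a set $\X$, with kernel $k$, and write $k_x=k(x,\cdot)$. The kernel interpolant of $\mu\in\F$ at a design $\bm{x}=(x_1,\dots,x_N)$ is the orthogonal projection $\Pi_{\mathcal{T}(\bm{x})}\mu$ of $\mu$ onto $\mathcal{T}(\bm{x})=\Span(k_{x_1},\dots,k_{x_N})$. Its error is a distance to a subspace,
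\begin{equation}\label{e:error}
\mathcal{E}(\mu;\bm{x})=\|\mu-\Pi_{\mathcal{T}(\bm{x})}\mu\|_{\F}=\dist(\mu,\mathcal{T}(\bm{x})).
\end{equation}
\citet{BeBaCh20} proposed to draw $\bm{x}$ with density proportional to $\Det\bm{K}(\bm{x})$, where $\bm{K}(\bm{x})=(k(x_i,x_j))_{i,j}$. Their main result, Theorem~4, computes the expectation of $\mathcal{E}(\mu;\bm{x})^2$ when $\mu$ is the embedding of a square-integrable function, and bounds it in terms of the spectrum of $k$.

This note proves the whole of that theorem, under the same hypotheses and without using any earlier result on volume sampling. The product $\Det\bm{K}(\bm{x})\,\mathcal{E}(\mu;\bm{x})^2$ is the Gram determinant of $k_{x_1},\dots,k_{x_N},\mu$. We never expand this determinant. We trade its first $N$ arguments for eigenfunctions, one after the other, and then read off its value from orthonormality.

Section~\ref{sec:related} describes the existing proofs and the ideas we borrow. Section~\ref{sec:vs} recalls volume sampling and Gram determinants. The theorem is stated in Section~\ref{sec:results} and proved in full in Section~\ref{sec:proof}. The appendix only concerns corollaries.

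\paragraph{Notation and assumptions.}
We keep the setting of \citet{BeBaCh20}. The space $\X$ carries a Borel measure $\dw$. As is implicit when integrating over $\X^N$, the measure is $\sigma$-finite and $k$ is measurable.

\begin{assumption}\label{a:trace}
$\int_{\X}k(x,x)\,\dw(x)<+\infty$.
\end{assumption}

The integration operator $\bm{\Sigma}g=\int_{\X}g(y)k_y\,\dw(y)$ has summable eigenvalues $\sigma_1\geq\sigma_2\geq\dots>0$. Under the standing assumptions of that paper, its eigenfunctions $(e_m)_{m\in\Ns}$ form an orthonormal basis of $\Ltwo$, and the functions $e_m^{\F}=\sqrt{\sigma_m}\,e_m$ form an orthonormal basis of $\F$. By Assumption~\ref{a:trace}, convergence in $\F$ implies convergence in $\Ltwo$. Expanding $h\in\F$ in the basis $(e_m^{\F})$ therefore gives
\begin{equation}\label{e:parseval}
\int_{\X}h^2\,\dw=\sum_{m\in\Ns}\sigma_m\langle h,e_m^{\F}\rangle_{\F}^2 .
\end{equation}
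The embedding of $g=\sum_m g_me_m\in\Ltwo$ is $\mu_g=\bm{\Sigma}g=\sum_m\sqrt{\sigma_m}\,g_m\,e_m^{\F}$. Distances are always taken in $\F$. Lastly, $\Sets_N$ is the family of $N$-element subsets of $\Ns=\{1,2,\dots\}$, and
\[
\sigma_U=\prod_{u\in U}\sigma_u,\qquad p_N=\sum_{U\in\Sets_N}\sigma_U,
\]
so that $0<p_N\leq(\sum_m\sigma_m)^N<+\infty$.

\section{Related work}\label{sec:related}

This section serves for comparison and credit. The proofs do not depend on it.

\subsection{The continuous setting}

\citet{BeBaCh20} first compute the normalization constant of volume sampling, by applying the Cauchy--Binet formula to truncated kernels and passing to the limit. They then expand the error into leverage scores and cross-leverage scores. By Jacobi's formula, the expected scores are derivatives of the normalization constants of three perturbed kernels. The Markov brothers' inequality justifies differentiating under the integral, and the three perturbed operators are diagonalized. For the final bound, they import an inequality of \citet{GuSi12} on elementary symmetric polynomials, whose original proof goes through Schur concavity.

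The theorem is quoted in later work \citep{BeBaCh23,EpMo23,FMSXZ26}, but we know of no second proof in this setting. The normalization constant has been derived again by \citet{KrNiUs23}, for Hilbert-valued functions, and by \citet{FMSXZ26}. Both derivations proceed by truncation and a passage to the limit.

\subsection{The finite setting}

On a ground set of $n$ points, the error formula follows from an identity for sums of adjugate matrices due to \citet[Lemma~3.3]{RoKr20}; see also \citet[Lemma~2.2]{XiXiZh25}. The identity is proved by differentiating the adjugate of $\bm{K}-t\bm{I}$ a total of $n-N$ times, where $\bm{K}$ is the full kernel matrix. Its use requires a separate discussion of singular submatrices. \citet[Section~5]{DeYa23} combine it with the Schur concavity bound to control the expected projection. This is the closest alternative route that we know of. As it stands, it is limited to finite $n$.

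\subsection{Borrowed ideas}

Absorbing a squared distance into a larger Gram determinant is the starting point of the analysis of discrete volume sampling by \citet{DRVW06}. It is classical that the mean squared volume spanned by independent vectors depends only on their second moments \citep{Vaa65}. \citet{MaSpSr15} use a similar principle, one vector at a time, for expected characteristic polynomials. Our point is that this principle can be applied with the target $\mu$ kept inside the determinant, and that it then yields the whole error formula.

The count in Section~\ref{sec:counting} reproves the inequality of \citet{GuSi12} along the way. Its case $M=N$ goes back to \citet{DRVW06}, and we claim no priority for so short an argument.

\section{Volume sampling and Gram determinants}\label{sec:vs}

\begin{definition}[\citealp{BeBaCh20}]
Continuous volume sampling with $N\in\Ns$ nodes is the law on $\X^N$ with density $\Det\bm{K}(\bm{x})/Z_N$ with respect to $\dw^{\otimes N}$, where $Z_N=\int_{\X^N}\Det\bm{K}(\bm{x})\,\dw^{\otimes N}(\bm{x})$.
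\end{definition}

We write $\EVS$ for the corresponding expectation. That $0<Z_N<+\infty$ will come out of the proof.

For $v_1,\dots,v_n\in\F$, let $G(v_1,\dots,v_n)=\Det(\langle v_i,v_j\rangle_{\F})_{i,j}$, with the value $1$ when $n=0$. The function $G$ is nonnegative and symmetric in its arguments. It satisfies the base-times-height formula
\begin{equation}\label{e:height}
G(v_1,\dots,v_n,f)=G(v_1,\dots,v_n)\,\dist(f,V)^2,\qquad V=\Span(v_1,\dots,v_n).
\end{equation}
Indeed, subtracting from $f$ its projection onto $V$ amounts to row and column operations that preserve the determinant and make the matrix block diagonal. This holds even if the $v_i$ are linearly dependent. By the reproducing property and \eqref{e:height}, every design satisfies
\begin{equation}\label{e:gram}
\Det\bm{K}(\bm{x})=G(k_{x_1},\dots,k_{x_N}),\qquad
\Det\bm{K}(\bm{x})\,\mathcal{E}(\mu;\bm{x})^2=G(k_{x_1},\dots,k_{x_N},\mu).
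\end{equation}

\section{Main results}\label{sec:results}

\subsection{Interpolating an embedding}

\begin{theorem}\label{t:main}
Let $N\in\Ns$ and, for $m\in\Ns$, define
\begin{equation}\label{e:eps}
\epsilon_m=\frac{\sigma_m}{p_N}\sum_{U\in\Sets_N,\ m\notin U}\sigma_U .
\end{equation}
Under Assumption~\ref{a:trace}, every $g=\sum_m g_me_m\in\Ltwo$ satisfies
\begin{equation}\label{e:identity}
\EVS\|\mu_g-\Pi_{\mathcal{T}(\bm{x})}\mu_g\|_{\F}^2=\sum_{m\in\Ns}g_m^2\,\epsilon_m .
\end{equation}
The sequence $(\epsilon_m)$ is non-increasing, and
\begin{equation}\label{e:sup}
\sup_{\|g\|_{\dw}\leq1}\EVS\|\mu_g-\Pi_{\mathcal{T}(\bm{x})}\mu_g\|_{\F}^2=\epsilon_1 .
\end{equation}
Finally, for every $M\in\{0,\dots,N\}$,
\begin{equation}\label{e:bound}
\epsilon_1\leq\frac{1}{N-M+1}\sum_{m>M}\sigma_m .
\end{equation}
\end{theorem}

This contains Theorem~4 of \citet{BeBaCh20}, in which the last assertion reads
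\[
\epsilon_1\leq\sigma_N(1+\beta_N),\qquad
\beta_N=\min_{2\leq M\leq N}\frac{1}{(N-M+1)\sigma_N}\sum_{m\geq M}\sigma_m .
\]
Indeed, minimizing over $M$ in \eqref{e:bound} gives the stronger inequality $\epsilon_1\leq\sigma_N\beta_N$.\footnote{The appendix of that paper also uses a smaller version of $\beta_N$, in which the sum starts at $M+1$. Inequality \eqref{e:bound} gives $\epsilon_1\leq\sigma_N\beta_N$ for that version as well.} For the two usual decay profiles, the constants are explicit.

\begin{corollary}\label{c:rates}
If $\sigma_m=m^{-2s}$ with $s>1/2$, then $\epsilon_1\leq\big(\frac{2s}{2s-1}\big)^{2s}\sigma_N$. If $\sigma_m=\alpha^m$ with $0<\alpha<1$, then $\epsilon_1\leq\frac{\alpha}{1-\alpha}\,\sigma_N$.
\end{corollary}

\subsection{General targets and the bias of quadrature}

Our computation applies directly to any $\mu\in\F$, so it also recovers Theorems~6 and~7 of \citet{BeBaCh20}.

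\begin{corollary}\label{c:general}
Let $r\in[0,1/2]$ and $\mu\in\F$ be such that $\|\bm{\Sigma}^{-r}\mu\|_{\F}<+\infty$. Then
\[
\EVS\mathcal{E}(\mu;\bm{x})^2\leq\epsilon_1^{2r}\,\|\bm{\Sigma}^{-r}\mu\|_{\F}^2 .
\]
\end{corollary}

When $\beta_N\leq B$, the factor $\epsilon_1^{2r}$ is at most $B^{2r}\sigma_N^{2r}$, which is below the original $(2+B)\sigma_N^{2r}$.

\begin{corollary}\label{c:bias}
Let $f\in\F$, $g\in\Ltwo$ and $\hat{\bm{w}}=\bm{K}(\bm{x})^{-1}(\mu_g(x_i))_{i}$. Then
\[
\EVS\Big(\int_{\X}fg\,\dw-\sum_{i=1}^N\hat{w}_if(x_i)\Big)
=\sum_{m\in\Ns}\langle f,e_m\rangle_{\dw}\,g_m\,\frac{\epsilon_m}{\sigma_m},
\]
and this bias tends to $0$ as $N\to+\infty$.
\end{corollary}

\section{Proof of the main theorem}\label{sec:proof}

All terms in this section are nonnegative, so Tonelli's theorem justifies every exchange of sums and integrals.

\subsection{Replacing one node}

\begin{lemma}\label{l:replace}
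For all $n\geq0$ and $v_1,\dots,v_n\in\F$,
\[
\int_{\X}G(v_1,\dots,v_n,k_x)\,\dw(x)=\sum_{m\in\Ns}\sigma_m\,G(v_1,\dots,v_n,e_m^{\F}).
\]
\end{lemma}

\begin{proof}
Let $V=\Span(v_1,\dots,v_n)$ and let $(h_j)$ be an orthonormal basis of $V^{\perp}$, so that $\dist(f,V)^2=\sum_j\langle h_j,f\rangle_{\F}^2$ for all $f\in\F$. The reproducing property and \eqref{e:parseval} give
\[
\int_{\X}\dist(k_x,V)^2\,\dw(x)
=\sum_j\int_{\X}h_j^2\,\dw
=\sum_{j,m}\sigma_m\langle h_j,e_m^{\F}\rangle_{\F}^2
=\sum_m\sigma_m\dist(e_m^{\F},V)^2 .
\]
Multiply by $G(v_1,\dots,v_n)$ and use \eqref{e:height}.
\end{proof}

\subsection{Computing the expected error}

Let $\mu\in\F$. Since $G$ is symmetric, Lemma~\ref{l:replace} applies to any one argument while the others are held fixed. Applying it to $x_1,\dots,x_N$ in turn, we get
\begin{align}
\int_{\X^N}G(k_{x_1},\dots,k_{x_N},\mu)\,\dw^{\otimes N}(\bm{x})
&=\sum_{u_1,\dots,u_N\in\Ns}\sigma_{u_1}\cdots\sigma_{u_N}\,G(e_{u_1}^{\F},\dots,e_{u_N}^{\F},\mu)\nonumber\\
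&=N!\sum_{U\in\Sets_N}\sigma_U\sum_{m\notin U}\langle\mu,e_m^{\F}\rangle_{\F}^2 .\label{e:numerator}
\end{align}
For the second line, note that a repeated index makes $G$ vanish. Distinct indices give orthonormal vectors, and by \eqref{e:height} $G$ is then the squared distance from $\mu$ to their span.

The same computation without the argument $\mu$ gives $Z_N=N!\,p_N$. Dividing \eqref{e:numerator} by $Z_N$, and recalling \eqref{e:gram} and \eqref{e:eps}, we obtain
\begin{equation}\label{e:general}
\EVS\mathcal{E}(\mu;\bm{x})^2=\sum_{m\in\Ns}\langle\mu,e_m^{\F}\rangle_{\F}^2\,\frac{\epsilon_m}{\sigma_m}.
\end{equation}
Since $\langle\mu_g,e_m^{\F}\rangle_{\F}^2=\sigma_mg_m^2$, this proves \eqref{e:identity}.

\subsection{Ordering and bounding the coefficients}\label{sec:counting}

Definition \eqref{e:eps} shows that $\epsilon_m\leq\sigma_m$. With $S=U\cup\{m\}$, it also reads
\begin{equation}\label{e:sets}
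p_N\,\epsilon_m=\sum_{S\in\Sets_{N+1},\ m\in S}\sigma_S .
\end{equation}
Swapping the labels $m$ and $m+1$ maps the sets containing $m+1$ bijectively onto the sets containing $m$. It multiplies the weight of each by $1$ or by $\sigma_m/\sigma_{m+1}\geq1$. Hence $\epsilon_{m+1}\leq\epsilon_m$. Then \eqref{e:sup} follows from \eqref{e:identity}, the supremum being attained at $g=e_1$.

Finally, every $S\in\Sets_{N+1}$ has at least $N-M+1$ elements larger than $M$. So when \eqref{e:sets} is summed over $m>M$, each $\sigma_S$ is counted at least $N-M+1$ times. As \eqref{e:sets} also gives $\epsilon_1\leq p_{N+1}/p_N$, we conclude that
\[
(N-M+1)\,\epsilon_1\;\leq\;(N-M+1)\,\frac{p_{N+1}}{p_N}\;\leq\;\sum_{m>M}\epsilon_m\;\leq\;\sum_{m>M}\sigma_m .
\]
This is \eqref{e:bound}, and Theorem~\ref{t:main} is proved.\qed

\section{Conclusion}

The interpolation theorem for continuous volume sampling follows from Parseval's identity, the base-times-height formula and a count of subsets. The argument needs no truncation, Cauchy--Binet expansion, perturbed kernel, differentiation or majorization. Cross terms never appear, and singular designs need no special care.

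It also explains the shape of the result. By \eqref{e:numerator}, interpolating at volume-sampled nodes has the same mean squared error as projecting onto $\Span(e_u)_{u\in U}$ for a random set $U$ with $\mathbb{P}(U)=\sigma_U/p_N$. This is the set that appears when volume sampling is written as a mixture of projection determinantal point processes \citep{KuTa12,BeBaCh20}. The coefficient $\epsilon_m$ is $\sigma_m$ times the probability that $U$ misses $m$.

\appendix

\section{Proofs of the corollaries}

\subsection{Proof of Corollary~\ref{c:rates}}

In the polynomial case, set $\theta=1-1/(2s)$ and $M=\lceil\theta N\rceil\in\{1,\dots,N\}$. Then $N-M+1\geq N/(2s)$, and
\[
\sum_{m>M}m^{-2s}\leq\int_{\theta N}^{\infty}t^{-2s}\,\mathrm{d}t=\frac{(\theta N)^{1-2s}}{2s-1}.
\]
So \eqref{e:bound} gives $\epsilon_1\leq\theta^{-2s}N^{-2s}$. In the exponential case, take $M=N$ and sum the geometric series.\qed

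\subsection{Proof of Corollary~\ref{c:general}}

Since $\epsilon_m/\sigma_m\leq1$ and $0\leq 2r\leq1$, we have
\[
\epsilon_m/\sigma_m\leq(\epsilon_m/\sigma_m)^{2r}\leq\epsilon_1^{2r}\sigma_m^{-2r}.
\]
Insert this in \eqref{e:general}, and use $\|\bm{\Sigma}^{-r}\mu\|_{\F}^2=\sum_m\sigma_m^{-2r}\langle\mu,e_m^{\F}\rangle_{\F}^2$.\qed

\subsection{Proof of Corollary~\ref{c:bias}}

Almost surely $\bm{K}(\bm{x})$ is invertible, and then $\sum_i\hat{w}_ik_{x_i}=\Pi_{\mathcal{T}(\bm{x})}\mu_g$. Since $\int_{\X}fg\,\dw=\langle f,\mu_g\rangle_{\F}$, the quadrature error is
\[
\langle f,\mu_g-\Pi_{\mathcal{T}(\bm{x})}\mu_g\rangle_{\F}
=\tfrac14\big(\mathcal{E}(f+\mu_g;\bm{x})^2-\mathcal{E}(f-\mu_g;\bm{x})^2\big).
\]
By \eqref{e:general}, its expectation is $\sum_m\langle f,e_m^{\F}\rangle_{\F}\sqrt{\sigma_m}\,g_m\,\epsilon_m/\sigma_m$. This is the stated series, because $\sqrt{\sigma_m}\langle f,e_m^{\F}\rangle_{\F}=\langle f,e_m\rangle_{\dw}$. By the Cauchy--Schwarz inequality and \eqref{e:sup}, the bias is at most $\|f\|_{\F}\|g\|_{\dw}\sqrt{\epsilon_1}$ in absolute value. Taking $M=0$ in \eqref{e:bound} shows that $\epsilon_1\leq(N+1)^{-1}\sum_m\sigma_m$, which tends to $0$.\qed

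\end{document}
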